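# THE PRICE OF CURVATURE: LEARNING A BURES–WASSERSTEIN REFERENCE UNDER WORST-CASE AND WISHART DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear regression on tangent coordinates of Gaussian distributions is biased when the reference is wrong, and learning the reference has been proposed as the remedy. We study what this remedy costs. Suppose the $d\times d$ input covariances have spectra in $[e^{-2r},e^{2r}]$, the unknown reference has spectrum in $[e^{-2t},e^{2t}]$, and the signal has nuclear norm at most one. For bounded $t,r$, fixed $k$, and $d^{2k-1}\ll N\ll d^{2k+1}$, the smallest worst-case squared bias of $N$ features chosen without responses has order $r^2(\tanh t\tanh r)^{2k}/(k+1)$. The known $t^2r^4$ law is the step $k=1$. A corresponding lower bound holds for all statistical-query algorithms. Assuming local pseudorandom generators with polynomial stretch, no polynomial-time algorithm can tell whether the best reference has training $R^2$ equal to one or close to zero, however small $t$ and $r$ are. Randomly oriented inputs remove this obstruction. Consider a well-specified model with $d\ge3$ and a known rotation-invariant design with sufficiently spread eigenvalues, such as a Wishart law of fixed aspect ratio. For fixed $t$, we recover the reference up to scale from noisy responses in polynomial time, without initialization and for every non-negligible signal. The algorithm continues the regression function analytically in one eigenvalue to the rank-one boundary of the covariance cone.

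## 1 INTRODUCTION

When each observation is a distribution, a common strategy is to transport it from a reference and fit a linear model to the transport map (Wang et al., 2013; Moosmüller & Cloninger, 2023). For multivariate Gaussians, this is regression in a tangent space of the Bures–Wasserstein (BW) manifold. The manifold is curved, so different references give different linear models.

Anonymous (2026) quantified the resulting error. At small reference displacement $t$ and data spread $r$, the excess risk after refitting has leading order $t^2r^4$. That paper proposes to remove it by minimizing the training residual over the reference. Its consistency guarantee requires an approximate global minimizer, while its algorithm is only shown to have stationary accumulation points. This leaves open whether any efficient procedure can remove the bias.

The same question arises for other remedies. One can train the reference with the predictor (Mialon et al., 2021), concatenate several references (Khurana et al., 2023), or add nonlinear features. To our knowledge, neither a lower bound on the cost of these remedies nor a global polynomial-time guarantee for learning the reference was available. Appendix F discusses related work and the origins of our tools.

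We prove three groups of results.

- We determine the minimax bias of feature maps chosen without responses, up to constant factors and away from explicit transition sizes. It is a staircase: each factor $d^2$ in the number of features buys a factor of about $(\tanh t\tanh r)^2$. Explicit polynomial features attain each level.
- We show that using the responses does not avoid this cost on worst-case designs. The lower bound is unconditional for statistical queries. Under a cryptographic assumption, no algorithm learns in fully polynomial time, and the training criterion cannot be approximated to any useful accuracy.
- We give a polynomial-time algorithm that recovers the reference under known spread invariant designs, including Wishart designs of fixed aspect ratio. It needs no small-mismatch condition and no genericity of the signal. As a consequence, there are designs on which learning one reference takes polynomial time while every fixed representation needs superpolynomial size.

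## 2 Problem Setup

Inputs are centered Gaussians $\mathcal N(0,\Sigma)$ with exactly observed covariance. The transport matrix from the reference $\mathcal N(0,S)$ is the positive definite solution of $ASA=\Sigma$,

$$A_S(\Sigma)=S^{-1/2}(S^{1/2}\Sigma S^{1/2})^{1/2}S^{-1/2}=\frac2\pi\int_{\mathbb R}(e^{-x}S+e^{x}\Sigma^{-1})^{-1}\,dx. \tag{1}$$

This is the geometric mean of $S^{-1}$ and $\Sigma$ (Bhatia, 2007). For invertible $G$, the transport equation gives

$$A_{G^{-\top}SG^{-1}}(G\Sigma G^\top)=G\,A_S(\Sigma)\,G^\top. \tag{2}$$

The integral in Equation 1 transforms in the same way, so it can be checked on diagonal matrices. Equation 2 also lets us center the inputs at the identity, after transforming the reference and signal.

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $\mathcal K_a=\{M:e^{-2a}I\preceq M\preceq e^{2a}I\}$. The class $\mathcal F_t$ consists of the tangent-linear functions

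$$f(\Sigma)=\alpha+\operatorname{tr}\{BA_S(\Sigma)\},\qquad S\in\mathcal K_t,\quad B=B^\top,\quad\|B\|_*\le1,\quad|\alpha|\le1.$$

We observe independent copies of $(\Sigma,y)$ with $y=f(\Sigma)+\xi$, $\mathbb E(\xi\mid\Sigma)=0$ and $\mathbb E(\xi^2\mid\Sigma)\le1$. The law $\mathcal D$ of $\Sigma$ is the *design*. A predictor $h$ has *accuracy* $\epsilon$ if $\|h-f\|_{L^2(\mathcal D)}\le\epsilon$.

By Equation 1, $A_S$ is decreasing in $S$ and $A_{cS}=c^{-1/2}A_S$. The reference is therefore identifiable at most up to scale. The same two facts give, for $S,S'\in\mathcal K_t$,

$$\|A_S(\Sigma)\|\le e^t\|\Sigma\|^{1/2},\qquad\|A_S(\Sigma)-A_{S'}(\Sigma)\|\le C_t\|S-S'\|\,\|\Sigma\|^{1/2}. \tag{3}$$

Hence $\mathcal F_t$ has metric entropy $O(d^2\log(1/\epsilon))$ in the uniform norm on $\mathcal K_r$. For bounded responses, exhaustive least squares reaches accuracy $\epsilon$ from $O(d^2\epsilon^{-4}\log(1/\epsilon))$ samples on every design supported in $\mathcal K_r$. The obstacles below are thus not statistical.

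## 3 Methodology

Throughout, $t,r>0$ and

$$q=\tanh t\,\tanh r.$$

### 3.1 The bias of features chosen in advance

A representation chosen without responses is a linear space $V$ of functions of $\Sigma$. It may depend on the design, as the BW barycenter does. Define the minimax structural bias

$$\mathcal B_d(N)=\sup_{\mathcal D\text{ on }\mathcal K_r}\ \inf_{\dim V\le N}\ \sup_{f\in\mathcal F_t}\ \operatorname{dist}^2_{L^2(\mathcal D)}(f,V).$$

**Theorem 1** (Minimax structural bias)**.** *Let $t,r\le T$ and let $k\ge0$ be an integer. There are $c_T,C_T>0$ depending only on $T$, and $L=L(k,t,r)$, with the following properties for all $d\ge2$.*

*(a) If $N\ge1$ and $Ld^{2k-1}\le N\le\frac12\{d/(4k+4)\}^{2k+1}$, then*

$$c_T\,\frac{r^2q^{2k}}{k+1}\le\mathcal B_d(N)\le C_T\,\frac{r^2q^{2k}}{k+1}. \tag{4}$$

*The lower bound uses only the upper restriction on $N$, and conversely.*

*(b) There are $J\le C_T(k+1)/(r^2q^{2k})$ numbers $\theta_j>0$, independent of $d$, such that every $f\in\mathcal F_t$ is within $C_Trq^k/\sqrt{k+1}$, uniformly on $\mathcal K_r$, of a function*

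$$\sum_{j=1}^J p_j\big((\Sigma+\theta_jI)^{-1}\big),$$

*where each $p_j$ is a polynomial of degree at most $k$ in the matrix entries.*

At $k=1$, Equation 4 has order $t^2r^4$. The order found locally by Anonymous (2026) is therefore unavoidable for every representation with $o(d^3)$ features. In particular, concatenating $o(d)$ prespecified references cannot improve it. The following steps have orders $t^4r^6$, $t^6r^8$, and so on.

Part (b) uses at most $Jd^{2k}$ features. Clipped least squares on $N$ features has expected excess risk at most eight times the squared bias plus $O(N\log n/n)$ (Györfi et al., 2002, Theorem 11.3). For fixed $t,r$, accuracy $\epsilon$ is thus attainable on every design in $\mathcal K_r$ in time

$$(d^{\,1+k_\epsilon}/\epsilon)^{O(1)},\qquad k_\epsilon=\frac{\log(1/\epsilon)}{\log(1/q)}. \tag{5}$$

### 3.2 Why learning the reference is hard in the worst case

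The exponent in Equation 5 grows as $\epsilon\to0$, although the model has only $O(d^2)$ parameters. The reason is that one transport matrix can multiply a long alternating sequence of matrices supplied by the input and the reference.

**Lemma 1** (Alternating products)**.** *For each $k\ge0$ there is a number*

$$\gamma_k=\gamma_k(t,r)\ge\frac{\sinh r}{2\cosh t}\,\frac{q^k}{\sqrt{k+1}} \tag{6}$$

*with the following property. Let $d\ge(2k+2)m$, let $U_0,\dots,U_k,H_1,\dots,H_k$ be orthogonal $m\times m$ matrices, and let $a,a'\in\mathbb R^m$ be unit vectors. There are explicit $\Sigma\in\mathcal K_r$ depending only on the $U_j$, $S\in\mathcal K_t$ depending only on the $H_j$, and symmetric $B$ with $\|B\|_*=1$ depending only on $a,a'$, such that*

$$\operatorname{tr}\{BA_S(\Sigma)\}=\gamma_k\,a^\top U_0H_1U_1\cdots H_kU_k\,a'. \tag{7}$$

The identity is exact, so no lower-order term reveals the reference.

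A statistical-query algorithm submits functions $\psi(\Sigma,y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$ (Kearns, 1998). The model includes gradient and alternating least-squares methods that use bounded averages known to this tolerance.

**Theorem 2** (Statistical queries)**.** *Let $d\ge4k+4$. There are a design on $\mathcal K_r$ and $M\ge\{d/(4k+4)\}^{2k+1}$ functions in $\mathcal F_t$, taking values $\pm\gamma_k$ on its support, with the following property. Draw $f$ uniformly among them, and let the noise be independent of $\Sigma$ with any fixed law. For every algorithm making $Q$ queries of tolerance $\tau\in(0,1)$, there are valid answers under which its output $h$ satisfies*

$$\Pr\big\{\|h-f\|^2_{L^2(\mathcal D)}\le(1-\tau^2)\gamma_k^2\big\}\le\frac{Q+1}{\tau^2M}.$$

The zero predictor already has error $\gamma_k^2$. For fixed $t,r$, accuracy $\epsilon$ therefore requires $Q/\tau^2\ge d^{(2-o(1))k_\epsilon}$, where first $d\to\infty$ and then $\epsilon\to0$. This agrees with Equation 5 up to a constant factor in the exponent.

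For unrestricted algorithms we use the assumption of Daniely & Vardi (2021) on the generator of Goldreich (2000).

**Assumption 1** (Local pseudorandom generators)**.** For every $s>1$ there are an integer $b$ and a predicate $\mathsf P:\{0,1\}^b\to\{0,1\}$ as follows. Draw a uniform seed $x\in\{0,1\}^p$ and $\lceil p^s\rceil$ independent uniform tuples $(i_1,\dots,i_b)$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $\mathsf P(x_{i_1},\dots,x_{i_b})$ from independent fair bits with advantage above $1/3$ for all large $p$.

The training criterion of Anonymous (2026) is the unconstrained profiled residual

$$\widehat{\mathcal R}_n(S)=\min_{\alpha,B}\ \frac1n\sum_{i=1}^n\big[y_i-\alpha-\operatorname{tr}\{BA_S(\Sigma_i)\}\big]^2.$$

**Theorem 3** (Hardness of reference learning)**.** *Suppose Assumption 1 holds, and fix any $t,r>0$ and $\delta\in(0,1)$. Algorithms may be randomized and must succeed with probability $3/4$.*

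*(a) There is no algorithm that reaches accuracy $\epsilon$ for every $f\in\mathcal F_t$ and every design on $\mathcal K_r$ in time $C(\epsilon)d^s$, whatever the function $C$ and the constant $s$. This holds for noiseless responses and for arbitrary output predictors that can be evaluated in that time.*

*(b) Given rational $\Sigma_1,\dots,\Sigma_n\in\mathcal K_r$ and $y_i\in\{\pm1\}$, no polynomial-time algorithm distinguishes*

$$\widehat{\mathcal R}_n(S)=0\ \text{ for some }S\in\mathcal K_t\qquad\text{from}\qquad\widehat{\mathcal R}_n(S)\ge1-\delta\ \text{ for all }S\succ0.$$

Every reference has $\widehat{\mathcal R}_n\le1$. Under the assumption, the approximate global minimization required by the existing consistency theory is therefore intractable, even for inputs arbitrarily close to the identity.

### 3.3 When random orientation makes the reference recoverable

Put $\mathcal I=[e^{-2r},e^{2r}]$. Consider designs $\Sigma=O\operatorname{diag}(\lambda)O^\top$, where $\lambda$ is exchangeable with a density and $O$ is an independent Haar orthogonal matrix. Write $\lambda'=(\lambda_2,\dots,\lambda_d)$.

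Such a design is *$(r,\ell,\eta)$-spread* if, with probability at least $\eta$, both of the following hold:

- $\lambda'\in\mathcal I^{d-1}$;
- the conditional density of $\lambda_1$ given $\lambda'$ is at least $\eta$ on a subset of $\mathcal I$ of measure at least $\ell$.

Independent eigenvalues with a fixed density on $\mathcal I$ satisfy this with constant $\ell,\eta$. Eigenvalue repulsion in the Wishart law costs only a polynomial factor.

**Proposition 1** (Wishart designs)**.** *Fix $\kappa>1$. Let $d\ge3$, $\nu=\lceil\kappa d\rceil$ and $\Sigma=ZZ^\top/\nu$, where $Z$ is a $d\times\nu$ standard Gaussian matrix. This design is $(r,\ell,d^{-C})$-spread, with $r,\ell,C$ depending only on $\kappa$.*

We call the design *known* if the conditional distribution function of $\lambda_1$ can be evaluated. For the Wishart law it is explicit in incomplete gamma functions. Running time counts real arithmetic, elementary functions, Gaussian draws, spectral decompositions and these evaluations.

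**Theorem 4** (Global recovery in polynomial time)**.** *For all $t,r,\ell>0$ there is $C=C(t,r,\ell)$ such that the following holds for $d\ge3$, $\epsilon\in(0,1/2)$, every known $(r,\ell,\eta)$-spread design and every $f\in\mathcal F_t$. Algorithm 1 uses $\{d/(\eta\epsilon)\}^C$ samples and operations. With probability at least $3/4$, it returns $\widehat f=\widehat\alpha+\operatorname{tr}(\widehat BA_{\widehat S})$ such that*

$$|\widehat f(\Sigma)-f(\Sigma)|\le\epsilon\,(1+\|\Sigma\|^{1/2})\qquad\text{for every }\Sigma\succ0. \tag{8}$$

*If $\|B\|_*\ge\epsilon$, then on the same event $\|\widehat S-dS/\operatorname{tr}S\|\le\epsilon$.*

Equation 8 also covers inputs far from the training design. This gives a setting in which reference learning provably outperforms every fixed representation.

**Corollary 1** (Learned versus fixed features)**.** *Fix $t,r$. There are $C_0$ and, for all large $d$, a design on $\mathcal K_r$ on which reference learning reaches accuracy $d^{-C_0}$ for every $f\in\mathcal F_t$ in polynomial time. Any fixed space that approximates all of $\mathcal F_t$ to this accuracy has dimension $d^{\Omega(\log d)}$.*

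### 3.4 Reference recovery by boundary extrapolation

The transport matrix is simple at a rank-one input: $A_S(vv^\top)=vv^\top/\sqrt{v^\top Sv}$. If one eigenvalue $\lambda_1$, with unit eigenvector $v$, tends to infinity, then

$$\lambda_1^{-1/2}f(\Sigma)\longrightarrow\beta(v):=\frac{v^\top Bv}{\sqrt{v^\top Sv}}. \tag{9}$$

The limit does not depend on the rest of $\Sigma$. Inputs of this kind are never observed. However, the left side is analytic in $\lambda_1^{-1/2}$ up to and across zero, with bounds independent of $d$. A signed reweighting of the responses therefore simulates noisy observations of $\beta$. Only one variable is extrapolated, so the loss in precision is polynomial. The reference is then the denominator of the rational function $\beta^2$, or is read from $\beta^2$ itself when the denominator cancels.

Below, $\Pi_j$ projects onto homogeneous polynomials of degree $j$ in $L^2$ of the uniform probability on the sphere, and $\|\cdot\|_2$ is the norm of that space.

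**Algorithm 1** Reference recovery by boundary extrapolation

**Require:** samples from a known spread design, accuracy $\epsilon$, and $\delta=c(\epsilon^3/d^8)^5$

1. In each sample choose a random eigenpair $(\lambda_1,v)$, and reweight the response by Equation 17.
2. Estimate $\beta$ by a clipped polynomial projection $\widehat\beta$, and set $g=\widehat\beta^{\,2}$.
3. If $\|\widehat\beta\|_2\le c_1\epsilon/d^2$, set $\widehat S=I$ and $\widehat B=0$, and go to Step 6.
4. If $\|g-\Pi_2g\|_2\le\delta^{2/5}$, let $M$ be the matrix of $\Pi_2g$. Otherwise let $M$ minimize $\|(I-\Pi_4)(g\cdot v^\top Mv)\|_2$ over symmetric $M$ with $\|M\|_F=1$.
5. Set $\widehat S=dM/\operatorname{tr}M$, and let $\widehat B$ be the matrix of $\Pi_2\big(\widehat\beta\,(v^\top\widehat Sv)^{1/2}\big)$.
6. Estimate $\widehat\alpha$ by the mean residual of fresh samples with $\Sigma\in\mathcal K_r$.

Step 4 is an eigenvector computation, so the algorithm involves no local search.

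## 4 Conclusion and limitations

The cost of removing structural bias depends on the design. In the worst case it is governed by $\tanh t\tanh r$, and the exponent of $d$ grows without bound as the accuracy improves. This is unconditional for fixed features and statistical queries, and rests on Assumption 1 for general algorithms. Under spread invariant designs, the reference can be recovered globally in polynomial time.

The hard designs are finitely supported, and the two regimes do not exhaust all designs. Theorem 4 assumes a correct model, exact covariances and a known eigenvalue law. Its exponent is large, so Algorithm 1 establishes tractability without being a practical procedure. We do not determine whether alternating minimization succeeds under Wishart designs, or whether $O(d^2)$ samples suffice there in polynomial time.

## REFERENCES

Anonymous. Mind the curvature: Correcting structural bias in Bures–Wasserstein regression. Submission to ICLR 2027, 2026.

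Charles H. Bennett and Stephen J. Wiesner. Communication via one- and two-particle operators on Einstein–Podolsky–Rosen states. *Physical Review Letters*, 69, 1992.

Rajendra Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

Harry Buhrman, Serge Fehr, Christian Schaffner, and Florian Speelman. The garden-hose model. In *ITCS*, 2013.

Jameson Cahill, Joseph W. Iverson, Dustin G. Mixon, and Nathan Willey. Approximation theorems in bilipschitz invariant theory. arXiv:2603.23643, 2026.

Amit Daniely and Eran Malach. Learning parities with neural networks. In *NeurIPS*, 2020.

Amit Daniely and Gal Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

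Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Richard P. Feynman. Quantum mechanical computers. *Foundations of Physics*, 16, 1986.

Peter J. Forrester and S. Ole Warnaar. The importance of the Selberg integral. *Bulletin of the American Mathematical Society*, 45, 2008.

Paul W. Goldberg and Mark R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Oded Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Pritish Kamath, Omar Montasser, and Nathan Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

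Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

Varun Khurana, Harish Kannan, Alexander Cloninger, and Caroline Moosmüller. Supervised learning of sheared distributions using linearized optimal transport. *Sampling Theory, Signal Processing, and Data Analysis*, 21, 2023.

Cyril Letrouit and Quentin Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

Nana Liu, Qisheng Wang, Mark M. Wilde, and Zhicheng Zhang. Quantum algorithms for matrix geometric means. *npj Quantum Information*, 11, 2025.

Grégoire Mialon, Dexiong Chen, Alexandre d'Aspremont, and Julien Mairal. A trainable optimal transport embedding for feature aggregation and its relationship to attention. In *ICLR*, 2021.

Ankur Moitra and Michael Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

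Caroline Moosmüller and Alexander Cloninger. Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. *Information and Inference*, 12, 2023.

Donald W. Peaceman and Henry H. Rachford. The numerical solution of parabolic and elliptic differential equations. *Journal of the Society for Industrial and Applied Mathematics*, 3, 1955.

Lloyd N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020.

Eugene L. Wachspress. Extended application of alternating direction implicit iteration model problem theory. *Journal of the Society for Industrial and Applied Mathematics*, 11, 1963.

Wei Wang, Dejan Slepčev, Saurav Basu, John A. Ozolek, and Gustavo K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *International Journal of Computer Vision*, 101, 2013.

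## A Proof of the upper bounds in Theorem 1

Constants $c,C$ in this appendix depend only on $T$.

### A.1 Expanding one resolvent

Fix $x\in\mathbb R$. Put $P=e^{-x}S$ and $Q=e^x\Sigma^{-1}$. Their spectra lie in $[p_-,p_+]$ and $[u_-,u_+]$, where $p_\pm=e^{-x\pm2t}$ and $u_\pm=e^{x\pm2r}$. Choose $a,b>0$ with

$$ab=p_+p_-+\tfrac12(b-a)(p_++p_-)=u_+u_--\tfrac12(b-a)(u_++u_-).$$

These are two linear equations in $ab$ and $b-a$. They make $ab$ a convex combination of $p_+p_-$ and $u_+u_-$, so positive $a,b$ exist. Define

$$X=(P-a)(P+b)^{-1},\qquad Y=(Q-b)(Q+a)^{-1}.$$

Both scalar maps are increasing on $(0,\infty)$. By the choice of $a,b$, they send $p_\pm$ to opposite numbers $\pm\rho_X$ and $u_\pm$ to opposite numbers $\pm\rho_Y$. Thus $\|X\|\le\rho_X$ and $\|Y\|\le\rho_Y$. Multiplying out gives

$$(P+b)(I-XY)(Q+a)=(a+b)(P+Q). \tag{10}$$

Set $q_x=\rho_X\rho_Y$. Evaluating Equation 10 at the four pairs of scalar endpoints shows that $q_x<1$ and

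$$\Big(\frac{1+q_x}{1-q_x}\Big)^2=\frac{(p_++u_-)(p_-+u_+)}{(p_++u_+)(p_-+u_-)}=\frac{\cosh2x+\cosh(2t+2r)}{\cosh2x+\cosh(2t-2r)}.$$

Hence $q_x\le q_0=q$, and $q_x+q_x^{-1}=2(\cosh2x+\cosh2t\cosh2r)/(\sinh2t\sinh2r)$. It follows that

$$\frac q{q_x}\ge\frac{q_x+q_x^{-1}}{q+q^{-1}}=1+\frac{\cosh2x-1}{1+\cosh2t\cosh2r}\ge1+cx^2. \tag{11}$$

Now invert Equation 10. Using $I-Y=(a+b)(Q+a)^{-1}$, $I-X=(a+b)(P+b)^{-1}$ and $I-Y=(I-XY)-(I-X)Y$, we obtain

$$(P+Q)^{-1}=(P+b)^{-1}-(a+b)(P+b)^{-1}\sum_{j\ge0}Y(XY)^j\,(P+b)^{-1}. \tag{12}$$

Keeping the terms $j<k$ gives a polynomial of degree at most $k$ in the entries of $Y$. The matrix $Y$ is an affine function of $(\Sigma+\theta I)^{-1}$ with $\theta=e^x/a$. The discarded terms have norm at most

$$\frac{(a+b)\rho_Y}{(p_-+b)^2}\frac{q_x^k}{1-q_x}\le q_x^k\Big(\frac1{p_-+u_-}-\frac1{p_-+u_+}\Big)\le\frac{Crq^k}{(1+cx^2)^k\cosh x}. \tag{13}$$

For the first inequality, the scalar case of Equation 12 shows that the difference in parentheses equals

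$$\frac{(a+b)\rho_Y}{(p_-+b)^2}\Big(\frac1{1-q_x}+\frac1{1+q_x}\Big).$$

For the second, bound that difference by $(1-e^{-4r})/(p_-+u_-)$ and use Equation 11.

### A.2 Quadrature and dimension reduction

The integrand in Equation 1 and its derivative have norm at most $C/\cosh x$. For $h\le1/2$, the Riemann sum over the nodes $x\in h\mathbb Z$ with $|x|\le\log(1/h)$ therefore has error at most $Ch$. It has at most $Ch^{-2}$ nodes. Take $h=rq^k/\{2(1+T)\sqrt{k+1}\}$ and truncate Equation 12 at each node.

The right side of Equation 13 is even and decreasing in $|x|$. Its Riemann sum is at most its integral plus $h$ times its maximum, which is at most $Crq^k/\sqrt{k+1}$. Pairing with $B$ proves part (b).

For $k=0$ the approximant is constant, which gives the upper bound in (a). For $k\ge1$, it is a constant plus terms $\operatorname{tr}\{B_xY(XY)^{j-1}\}$ over the nodes $x$ and $1\le j\le k$. The number of terms, $\|B_x\|_F$, $\|X\|$ and $\|Y\|$ are bounded in terms of $k,t,r$.

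Up to a permutation of indices, each term is the inner product of $B_x\otimes X^{\otimes(j-1)}$ with $Y^{\otimes j}$. The approximant is thus a constant plus $\langle w,\phi(\Sigma)\rangle$, where $\phi$ does not depend on $f$ and

$$|w|^2\le L_0d^{k-1},\qquad|\phi|^2\le L_0d^k,\qquad L_0=L_0(k,t,r).$$

Given a design, project $\phi$ onto the top $N-1$ eigenvectors of $\mathbb E\phi\phi^\top$ and retain the constant function. The remaining eigenvalues are at most $L_0d^k/N$, so the squared $L^2$ error of this step is at most $L_0^2d^{2k-1}/N$. A sufficiently large $L$ gives the upper bound in Equation 4. □

## B Proofs of the unconditional lower bounds

### B.1 Proof of Lemma 1

Let $H,U$ be symmetric with $H^2=U^2=I$, and set

$$S=e^{-2tH}=\cosh2t\,I-\sinh2t\,H,\qquad\Sigma=e^{2rU}=\cosh2r\,I+\sinh2r\,U.$$

Expanding gives

$$E:=2I+S^{-1}\Sigma^{-1}+\Sigma S=4\cosh^2t\,\cosh^2r\,(I-qHU)(I-qUH).$$

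This matrix is positive definite. It is an affine function of $HU+UH$, so it commutes with $H$ and $U$. Also $(S^{-1}+\Sigma)S(S^{-1}+\Sigma)=E\Sigma$. The positive definite matrix $(S^{-1}+\Sigma)E^{-1/2}$ therefore solves the transport equation. Since $HU$ and $UH$ are mutually inverse orthogonal matrices,

$$A_S(\Sigma)=\frac{S^{-1}+\Sigma}{2\cosh t\cosh r}\,(I-qHU)^{-1/2}(I-qUH)^{-1/2}, \tag{14}$$

where the last two factors are given by $(1-z)^{-1/2}=\sum_j\binom{2j}j4^{-j}z^j$.

Write $(G_1,\dots,G_{2k+1})=(U_0,H_1,U_1,\dots,H_k,U_k)$, and consider matrices with $(2k+2)\times(2k+2)$ blocks of size $m$.

- For odd $i$, give $U$ the blocks $U_{i,i+1}=G_i$ and $U_{i+1,i}=G_i^\top$.
- For even $i$, give $H$ the corresponding blocks. Also put $H_{1,1}=H_{2k+2,2k+2}=I$.

All other blocks vanish. Both matrices are symmetric involutions.

Let $H^0,U^0,A^0$ be the matrices obtained when $m=1$ and every $G_i=1$, and define $\gamma_k=A^0_{1,2k+2}$. In this case every term in the expansion of Equation 14 has nonnegative entries. The word $U^0(H^0U^0)^k$ has entry one in position $(1,2k+2)$. Therefore

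$$\gamma_k\ge\frac{\sinh2r}{2\cosh t\cosh r}\binom{2k}k4^{-k}q^k,$$

which implies Equation 6.

In general, let $D$ be block diagonal with blocks $D_i=G_1\cdots G_{i-1}$. Then $U=D^\top(U^0\otimes I)D$ and $H=D^\top(H^0\otimes I)D$. By Equation 2, the $(1,2k+2)$ block of $A_S(\Sigma)$ is $\gamma_kG_1\cdots G_{2k+1}$.

Take $B=\frac12(ww'^\top+w'w^\top)$ with $w=e_1\otimes a$ and $w'=e_{2k+2}\otimes a'$. Its nonzero eigenvalues are $\pm1/2$, and Equation 7 follows. In larger dimension, pad $S,\Sigma$ with identity blocks and $B$ with zeros. □

### B.2 An orthogonal family

Let $m=2^p$ be the largest power of two not exceeding $d/(2k+2)$, and index the basis of $\mathbb R^m$ by $\mathbb F_2^p$. For $(u,v)\in\mathbb F_2^{2p}$, define the signed permutation $W_{(u,v)}e_w=(-1)^{v\cdot w}e_{w+u}$. Then

$$W_xW_{x'}W_x^\top=(-1)^{[x,x']}W_{x'},\qquad[(u,v),(u',v')]=u\cdot v'+v\cdot u'.$$

Index inputs by $z\in\mathbb F_2^p$ and $x_1,\dots,x_k\in\mathbb F_2^{2p}$. With $x_{k+1}=0$, set

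$$U_0=W_{(0,z)}W_{x_1},\qquad U_j=W_{x_j}^\top W_{x_{j+1}}.$$

Index regression functions by $(z',x_1',\dots,x_k')$ in the same group, and set $H_j=W_{x_j'}$, $a=e_{z'}$ and $a'=(H_1\cdots H_k)^\top e_{z'}$. Equation 7 becomes

$$f(\Sigma)=\gamma_k\,(-1)^{z\cdot z'+\sum_j[x_j,x'_j]}. \tag{15}$$

The pairing in the exponent is nondegenerate. Under uniform input indices, we obtain $M=m^{2k+1}\ge\{d/(4k+4)\}^{2k+1}$ functions $\gamma_k\chi$ with the $\chi$ orthonormal.

For a space $V$ of dimension at most $N$, Bessel's inequality gives $\sum_\chi\|\Pi_V\chi\|^2\le N$. Some member of the family therefore has squared distance at least $\gamma_k^2(1-N/M)$ from $V$. With Equation 6, this proves the lower bound in Theorem 1. □

### B.3 Proof of Theorem 2

Use the family in Equation 15 and fix the algorithm's randomness. For a query $\psi$, put $\psi_\pm(\Sigma)=\mathbb E_\xi\psi(\Sigma,\pm\gamma_k+\xi)$. Its expectation under $\gamma_k\chi$ is

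$$\tfrac12\mathbb E(\psi_++\psi_-)+\big\langle\tfrac12(\psi_+-\psi_-),\chi\big\rangle.$$

Answer with the first term whenever this is valid. By Bessel's inequality, it is invalid for at most $\tau^{-2}$ of the $\chi$. Thus, outside a set of at most $Q\tau^{-2}$ functions, the algorithm sees the same answers and returns the same $h$.

If $\|h-\gamma_k\chi\|^2\le(1-\tau^2)\gamma_k^2$, then $h\ne0$ and $|\langle h/\|h\|,\chi\rangle|\ge\tau$. This holds for at most $\tau^{-2}$ further functions. □

## C Proof of Theorem 3

Decrease $t,r$ so that $e^{2t}$ and $e^{2r}$ are rational. Fix a predicate $\mathsf P$ of arity $b$. On the space with basis $e_{i,w}$, for $i\in\mathbb Z_p$ and $w\in\mathbb F_2^b$, define

$$T_je_{i,w}=e_{i+j,w},\qquad F_le_{i,w}=e_{i,\,w+x_i\mathbf 1_l},\qquad D_{\mathsf P}e_{i,w}=(-1)^{\mathsf P(w)}e_{i,w},$$

where $\mathbf 1_l$ is the $l$th coordinate vector and $x$ is the seed. For a tuple $(i_1,\dots,i_b)$, the product $V=\prod_lT_{i_l}^\top F_lT_{i_l}$ sends $e_{0,0}$ to $e_{0,(x_{i_1},\dots,x_{i_b})}$. Hence

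$$e_{0,0}^\top V^\top D_{\mathsf P}Ve_{0,0}=(-1)^{\mathsf P(x_{i_1},\dots,x_{i_b})}.$$

This product has $2b$ factors that depend only on the seed, separated by factors that depend only on the tuple. Apply Lemma 1 with $k=2b$ and $d=(4b+2)2^bp$. Each tuple is mapped in polynomial time to a rational $\Sigma\in\mathcal K_r$. Each seed gives $f_x\in\mathcal F_t$ with $f_x(\Sigma)=\gamma(-1)^{\mathsf P(x_{i_1},\dots,x_{i_b})}$. Here $\gamma=\gamma_{2b}$ is a fixed algebraic number, so responses can be supplied to any requested precision.

**Part (a).** Suppose a learner runs in time $C(\epsilon)d^s$, with $s\ge1$. Take the predicate for stretch $s+1$ and fix $0<\epsilon\le\gamma/4$. Convert the given bits to responses $\pm\gamma$ and run the learner within its time bound. It uses $O(p^s)$ examples. Accept if the sign of its predictor is correct on at least three quarters of $p$ unused examples.

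For generated bits, a successful predictor has sign error probability at most $1/16$, so we accept with probability at least $3/4-o(1)$. For fair bits, we accept with probability $o(1)$. This contradicts Assumption 1.

**Part (b).** The condition $\alpha+\operatorname{tr}\{BA_S(\Sigma)\}>0$ is equivalent to

$$\exists\,G\in\mathbb R^{d\times d}:\quad GG^\top SGG^\top=\Sigma,\quad\alpha+\operatorname{tr}(BGG^\top)>0.$$

A class defined by an existential formula over the reals, with polynomially many variables and polynomially many constraints of bounded degree, has polynomial VC dimension (Goldberg & Jerrum, 1995). These sets of inputs therefore have VC dimension at most $d^{c_0}$ for an absolute constant $c_0$, with $\alpha$, $B$ and $S\succ0$ unrestricted.

Take the predicate for stretch $c_0+1$, and convert all $n=\lceil p^{c_0+1}\rceil$ bits to responses $\pm1$. Generated responses are fitted exactly by $f_x/\gamma$.

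For fair responses, Sauer's lemma allows at most $(n+1)^{d^{c_0}}=e^{o(n)}$ sign patterns. By Hoeffding's inequality, with probability $1-o(1)$ all of them have empirical correlation at most $\delta/2$ with $y$. For any tangent-linear $f$, its clipping to $[-1,1]$ is

$$\bar f=\frac12\int_{-1}^1\operatorname{sign}(f-\theta)\,d\theta,$$

which is an average of such patterns. Since $(y-f)^2\ge(y-\bar f)^2\ge1-2y\bar f$, every $S$ has $\widehat{\mathcal R}_n(S)\ge1-\delta$. An algorithm distinguishing the two cases would have advantage $1/2-o(1)$, contradicting Assumption 1. □

## D Proof of global recovery

Constants in this appendix depend only on $t,r,\ell$.

### D.1 Analytic continuation in one eigenvalue

**Lemma 2.** *There is $\varrho>0$ with the following property. Let $v$ be a unit vector, let $\Sigma'$ be symmetric on $v^\perp$ with spectrum in $\mathcal I$, and put $\Sigma_z=\Sigma'+z^{-2}vv^\top$. For $f\in\mathcal F_t$, the function $zf(\Sigma_z)$, $z>0$, extends holomorphically to the complex $\varrho$-neighborhood of $[0,e^r]$. The extension is bounded by $C$ and equals $\beta(v)$ at zero.*

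*Proof.* Powers of $\Sigma'$ are taken on $v^\perp$ and extended by zero. Put $K_z=(\Sigma'^{-1/2}+zvv^\top)S^{-1/2}$. For $z>0$, its polar decomposition is $K_z=O_z(S^{1/2}\Sigma_zS^{1/2})^{-1/2}$ with $O_z$ orthogonal. Equation 1 gives

$$zA_S(\Sigma_z)=(z\Sigma'^{1/2}+vv^\top)\,O_z\,S^{-1/2}.$$

It suffices to extend $O_z$ boundedly.

Fix $z_0\in[0,e^r]$ and write $K_{z_0}=OP$ with $O\in SO(d)$ and $P\succeq0$. At $z_0=0$, the sign on the kernel is chosen to make $\det O=1$. We have $\|P\|\le e^{t+r}$, and all eigenvalues of $P$ except possibly one are at least $e^{-t-r}$.

Put $u=z-z_0$ and $E=O^\top vv^\top S^{-1/2}$, so that $K_z=O(P+uE)$ and $\|E\|_F\le e^t$. We seek a complex skew-symmetric $\Omega$ for which $e^{-\Omega}(P+uE)$ is symmetric. Expanding the exponential turns this condition into

$$\Omega P+P\Omega=u(E-E^\top)+\mathcal N(\Omega,u).$$

Here $\mathcal N$ is holomorphic, skew-symmetric and zero at $\Omega=0$. For $|u|\le1$, its Frobenius Lipschitz constant on $\|\Omega\|_F\le a\le1$ is at most $C(a+|u|)$.

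On skew-symmetric matrices, the eigenvalues of $\Omega\mapsto\Omega P+P\Omega$ are sums of two eigenvalues of $P$ with distinct indices. The inverse of this map thus has norm at most $e^{t+r}$, even when $P$ is singular. The contraction principle gives a holomorphic solution for $|u|<\varrho$, with $\|\Omega\|_F\le C|u|$, which is real for real $u$.

For real $z>0$ in this disc, the symmetric matrix $e^{-\Omega}(P+uE)$ is within $C\varrho$ of $P$. If $\varrho$ is small, it has at least $d-1$ positive eigenvalues. Its determinant is $\det K_z>0$, so it is positive definite. Hence $Oe^\Omega=O_z$. The local extensions agree on the positive real axis and therefore patch together.

Finally, as $z\downarrow0$, we have $z\alpha\to0$ and $zA_S(\Sigma_z)=A_S(z^2\Sigma'+vv^\top)\to vv^\top/\sqrt{v^\top Sv}$. □

### D.2 Simulating observations on the boundary

**Lemma 3.** *Let $\delta\in(0,1/2)$. Each sample can be accepted with probability at least $\eta$ and converted into a pair $(v,\widetilde y)$ such that, given acceptance, $v$ is uniform on the sphere and*

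$$|\mathbb E(\widetilde y\mid v)-\beta(v)|\le\delta,\qquad\mathbb E(\widetilde y^2\mid v)\le\eta^{-1}\delta^{-C}.$$

*The conversion takes $(d/\delta)^C$ operations.*

*Proof.* Order the eigenvalues and choose the signs of the eigenvectors uniformly at random. This produces $(\lambda,O)$ with the law in Section 3.3. Put $v=Oe_1$.

Let $R=1-\frac12e^{-2e^r/\varrho}$ and $z(\zeta)=-\frac\varrho2\log(1-R\zeta)$. On the closed unit disc, $|\operatorname{Im}z|\le\pi\varrho/4$ and $\operatorname{Re}z$ is within $\frac\varrho2\log2$ of $[0,e^r]$. The disc is thus mapped into the neighborhood of Lemma 2.

Given $(\lambda',O)$, we can therefore write $\lambda_1^{-1/2}f(\Sigma)=h(\zeta)$, where $z(\zeta)=\lambda_1^{-1/2}$. The function $h$ is holomorphic on the closed disc, $|h|\le C$, and $h(0)=\beta(v)$. The map $\lambda_1\mapsto\zeta$ is a fixed diffeomorphism from $\mathcal I$ onto an interval $[\zeta_0,\zeta_1]\subset(0,1)$.

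Suppose $a_1<\dots<a_K$ lie in this interval with gaps at least $c/K$. Define

$$\mathsf B(\zeta)=\prod_i\frac{\zeta-a_i}{1-a_i\zeta},\qquad w_i=-\frac{\mathsf B(0)}{a_i\mathsf B'(a_i)}.$$

Integrate $h(\zeta)/\{\zeta\mathsf B(\zeta)\}$ over the unit circle, where $|\mathsf B|=1$. The residue theorem gives

$$\Big|h(0)-\sum_iw_ih(a_i)\Big|\le C|\mathsf B(0)|\le C\zeta_1^K. \tag{16}$$

Moreover,

$$|w_i|\le\prod_{j\ne i}|a_i-a_j|^{-1}\le\frac{(K/c)^{K-1}}{(i-1)!\,(K-i)!}\le C^K.$$

To select the nodes, divide $\mathcal I$ into equal bins of length $\Delta\le\ell/(2K)$. Call a bin *heavy* if its conditional probability given $\lambda'$ is at least $\eta\ell\Delta/(2|\mathcal I|)$. Accept the sample if $\lambda'\in\mathcal I^{d-1}$ and the heavy bins have total length at least $\ell/2$.

The other bins carry total probability at most $\eta\ell/2$. They cover at most $\ell/2$ of the set where the density is at least $\eta$. The spread condition therefore gives acceptance probability at least $\eta$. Acceptance depends only on $\lambda'$, so $v$ remains uniform.

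Taking every $\lfloor\ell/(2\Delta K)\rfloor$th heavy bin yields $K$ bins whose centers are at least $\ell/(4K)$ apart. Let $a_i$ be the images of their centers and $\pi_i$ their conditional probabilities. Set

$$\widetilde y=\lambda_1^{-1/2}\,y\,\sum_{i=1}^K\frac{w_i}{\pi_i}\mathbf 1\{\lambda_1\in\text{bin }i\}. \tag{17}$$

By Cauchy's estimate, $h$ is $C$-Lipschitz on $[\zeta_0,\zeta_1]$. Given $(\lambda',O)$, Equation 16 shows that $\widetilde y$ has mean within $C\zeta_1^K+C^K\Delta$ of $\beta(v)$. Its second moment is at most $C^K/(\eta\Delta)$. Choose $K=\lceil C'\log(1/\delta)\rceil$, and then $\Delta$ of order $\delta^{C''}$, with $C',C''$ sufficiently large. □

### D.3 Estimating the boundary function

Replacing $(S,B)$ by $(cS,\sqrt cB)$ changes neither $f$ nor $\beta$. From now on, normalize $\operatorname{tr}S=d$, so that $S\in\mathcal K_{2t}$ and $\|B\|_*\le C$. Write $s(v)=v^\top Sv$ and $b(v)=v^\top Bv$.

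**Lemma 4.** *Using $\{d/(\eta\delta)\}^C$ samples and operations, one can construct $\widehat\beta$ with $|\widehat\beta|\le C$ such that $\|\widehat\beta-\beta\|_2\le C\delta$ with probability at least $0.9$.*

*Proof.* Homogeneous polynomials of degree $2j$ form a space of dimension

$$D_j=\binom{d+2j-1}{2j}\le\big\{e(1+d/(2j))\big\}^{2j}.$$

On the sphere, this space contains $b\cdot p(s)$ for every polynomial $p$ of degree less than $j$. We use two choices of $p$.

First, $s$ is $C$-Lipschitz with mean one, so concentration on the sphere gives $\|s-1\|_{L^{2j}}\le C\sqrt{j/d}$. The Taylor remainder of $s^{-1/2}$ at one is at most $C^j|s-1|^j$, because $s\ge e^{-4t}$. Second, the Taylor series at $e^{4t}$ converges geometrically on $[e^{-4t},e^{4t}]$. Hence

$$\|\beta-\Pi_{2j}\beta\|_2\le C\min\{(Cj/d)^{j/2},e^{-cj}\}\le CD_j^{-c'}.$$

For the last inequality, use the first bound when $d/j$ exceeds a large constant and the second otherwise.

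Take the least $j\ge1$ with $CD_j^{-c'}\le\delta$. Since $D_j\le d^2D_{j-1}$, we have $D_j\le d^2\delta^{-C}$. The reproducing kernel $\mathsf K$ of this space is an explicit sum of Gegenbauer polynomials, and $\mathsf K(v,v)=D_j$.

For $n$ pairs from Lemma 3, the estimator $n^{-1}\sum_i\widetilde y_i\mathsf K(\cdot,v_i)$ has $L^2$ bias at most $2\delta$ and integrated variance at most $D_j\eta^{-1}\delta^{-C}/n$. Choose $n$ to make the variance at most $\delta^2$. Clip at the known bound on $|\beta|$ and apply Markov's inequality. □

### D.4 Stable recovery of the denominator

For symmetric $M$, let $\omega(M)$ be the largest minus the smallest eigenvalue of $S^{-1/2}MS^{-1/2}$. Then $M$ is within $C\omega(M)$ of a multiple of $S$ in operator norm.

We use two bounds for a real homogeneous polynomial $p$ of degree $j\le6$:

$$\sup_{|v|=1}|p(v)|\le d^{j/2}\|p\|_2,\qquad|p(z)|\le Cd^{j/2}|z|^j\|p\|_2\quad(z\in\mathbb C^d). \tag{18}$$

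The first follows from the reproducing kernel. The second follows from the first by restricting to a real plane containing $\operatorname{Re}z$ and $\operatorname{Im}z$, and using equivalence of norms on binary forms.

**Lemma 5.** *Let $d\ge3$ and $m(v)=v^\top Mv$. For all homogeneous polynomials $p_2,p_4$ of degrees two and four,*

$$\omega(B)^2\le Cd^2\|\beta^2-p_2\|_2,\qquad\omega(B)^2\omega(M)\le Cd^3\|\beta^2m-p_4\|_2. \tag{19}$$

*Proof.* Apply Equation 18 to $b^2-sp_2$ and $b^2m-sp_4$. At complex vectors with $s(z)=0$ and $|z|\le C$, it bounds $|b^2|$ and $|b^2m|$ by the right sides of Equation 19.

Change coordinates by $S^{1/2}$, so that $s(z)=z^\top z$. If $e,e'$ are orthonormal extreme eigenvectors of the transformed $B$, then $z=e+ie'$ has $s(z)=0$ and $|b(z)|=\omega(B)$. This proves the first inequality.

For the second, restrict to a real subspace of dimension $n_0=\min(d,4)$ containing a top and a bottom eigenvector of each transformed matrix. Both values of $\omega$ are preserved. On this subspace, consider

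$$\Phi(B,M)=\max\{|b(z)^2m(z)|:z^\top z=0,\ |z|=1\}.$$

This function is continuous and homogeneous of degrees two and one. It is unchanged by adding multiples of the identity to either argument.

Since $n_0\ge3$, the polynomial $z^\top z$ is irreducible over $\mathbb C$. If $\Phi=0$, it divides $b^2m$, and hence divides $b$ or $m$. Thus $\Phi>0$ whenever both matrices are nonscalar. Compactness over traceless pairs with $\omega(B)=\omega(M)=1$ gives $\Phi\ge c\,\omega(B)^2\omega(M)$. The constant is absolute because $n_0\in\{3,4\}$. □

### D.5 Proof of Theorem 4

Work on the event of Lemma 4, so that $\|g-\beta^2\|_2\le C\delta$. The constant $c_1$ in Algorithm 1 is chosen small first, and the constant in $\delta$ afterwards.

The spherical integrals in Steps 3–5 are polynomially many averages of polynomially bounded functions. Monte Carlo computes all the required projections and quadratic forms to accuracy $\delta^2$, with probability $0.95$ and at polynomial cost. This affects only the constants below.

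By Equation 18, $\|B\|_*\le Cd^2\|\beta\|_2$. If the test in Step 3 succeeds, then $\|B\|_*\le Cc_1\epsilon$. The original signal then has nuclear norm below $\epsilon$, and $\widehat B=0$ is accurate by Equation 3. Otherwise $\|B\|\ge c\epsilon/d^2$, which we now assume.

Write $B=aS+O(\omega(B))$ for a scalar $a$. Then, uniformly on the sphere,

$$\beta^2=a^2s+O(\omega(B)). \tag{20}$$

*First case: $\|g-\Pi_2g\|_2\le\delta^{2/5}$.* Lemma 5 gives $\omega(B)\le Cd\delta^{1/5}$, and hence $|a|\ge c\epsilon/d^2$. Equations 18 and 20 give $\|M-a^2S\|\le Cd^2\delta^{1/5}$.

*Second case: $\|g-\Pi_2g\|_2>\delta^{2/5}$.* Equation 20 forces $\omega(B)\ge c\delta^{2/5}$. Because $\beta^2s=b^2$ is quartic, the candidate $S/\|S\|_F$ has objective at most $C\delta$ in Step 4. The minimizer therefore satisfies $\|\beta^2m-p_4\|_2\le C\delta$ for some $p_4$. Lemma 5 gives $\omega(M)\le Cd^3\delta^{1/5}$. Thus $\|M-a'S\|\le Cd^3\delta^{1/5}$ for a scalar $a'$, and $\|M\|_F=1$ implies $|a'|\ge cd^{-1/2}$.

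In both cases, normalizing the trace gives

$$\|\widehat S-S\|\le Cd^6\epsilon^{-2}\delta^{1/5}.$$

In particular, $\widehat S$ is positive definite. Since $b=\beta\sqrt s$, Equation 18 then yields

$$\|\widehat B-B\|_*\le Cd^2(\delta+\|\widehat S-S\|)\le Cd^8\epsilon^{-2}\delta^{1/5}.$$

By the choice of $\delta$, both errors are at most an arbitrarily small constant times $\epsilon$. Equation 3 converts them into the required uniform bound on the nonconstant part of $\widehat f-f$.

Finally, $\Pr(\Sigma\in\mathcal K_r)\ge\eta^2\ell$. On this event the residual has bounded variance and mean within $\epsilon/2$ of $\alpha$. Step 6 therefore estimates $\alpha$ within $\epsilon$ with probability $0.95$, from polynomially many samples. The total failure probability is below $1/4$. □

### D.6 Proof of Corollary 1

Take $k=\lceil\log d\rceil$. Mix, with equal weights, the design of Appendix B.2 and the invariant design with independent uniform eigenvalues on $\mathcal I$. Inputs of the first kind have repeated eigenvalues, so the learner can discard them. It applies Theorem 4 to the rest, and Equation 8 gives the required accuracy on all of $\mathcal K_r$.

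By Appendix B.2, a space of dimension at most $\frac12\{d/(4k+4)\}^{2k+1}$ has worst-case squared bias at least $\gamma_k^2/4$ under the mixture. By Equation 6, this exceeds $d^{-2C_0}$ for a sufficiently large $C_0=C_0(t,r)$. □

## E Proof of Proposition 1

Constants here depend only on $\kappa$. Put $\varsigma=d/\nu\in[1/(\kappa+1),1/\kappa]$. For $u>0$, the singular values of $Z$ lie within $\sqrt d+u$ of $\sqrt\nu$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). Enlarging $r$ to cover finitely many small $d$, we can thus arrange that

$$\Pr(\Sigma\in\mathcal K_r)\ge3/4,\qquad[(1-\sqrt\varsigma)^2,(1+\sqrt\varsigma)^2]\subset\mathcal I.$$

Let $w(x)=x^{(\nu-d-1)/2}e^{-\nu x/2}$, and let $\mathcal Z_n$ be the integral of $\prod_{i\le n}w(\lambda_i)\prod_{i<j\le n}|\lambda_i-\lambda_j|$ over $(0,\infty)^n$. For $n=d$, this integrand divided by $\mathcal Z_d$ is the density of the unordered eigenvalues. The conditional density of $\lambda_1$ is $p=G/\int G$, where

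$$G(x)=w(x)\prod_{j\ge2}|x-\lambda_j|.$$

**An upper bound on the density.** For $x\in[e^{-2r}/2,2e^{2r}]$, the weight $w$ varies by a bounded factor on $[x,x+1/d]$. By Markov's polynomial inequality, the maximum modulus on this interval of a polynomial of degree less than $d$ is at most $Cd^2$ times its mean modulus there. Hence

$$p(x)\le Cd^3\qquad(e^{-2r}/2\le x\le2e^{2r}). \tag{21}$$

**An upper bound on the normalizer.** The Laguerre form of Selberg's integral (Forrester & Warnaar, 2008) states that

$$\int_{(0,\infty)^n}\prod_ix_i^{a-1}e^{-x_i}\prod_{i<j}|x_i-x_j|\,dx=\prod_{j=0}^{n-1}\frac{\Gamma(a+j/2)\,\Gamma((j+3)/2)}{\Gamma(3/2)}.$$

Rescaling and applying Stirling's formula, we obtain

$$\mathbb E\int G(x)|x-\lambda_1|\,dx=\frac{\mathcal Z_{d+1}}{\mathcal Z_d}=\Big(\frac2\nu\Big)^{\frac{\nu+d+1}2}\frac{\Gamma(\frac{\nu+1}2)\Gamma(\frac{d+3}2)}{\Gamma(3/2)}\le d^Ce^{-(\nu+d)/2}\varsigma^{d/2}.$$

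If $\lambda_1\in\mathcal I$, Equation 21 gives $\int p(x)|x-\lambda_1|\,dx\ge cd^{-3}$. By Markov's inequality, with probability at least $1/2$,

$$\lambda'\in\mathcal I^{d-1}\qquad\text{and}\qquad\int G\le d^Ce^{-(\nu+d)/2}\varsigma^{d/2}. \tag{22}$$

This event depends only on $\lambda'$.

**A lower bound on a set of fixed measure.** Let $\mu$ be the arcsine law of $x=|1+\sqrt\varsigma e^{i\theta}|^2$ for uniform $\theta$. Then $\int x\,d\mu=1+\varsigma$ and $\int\log x\,d\mu=0$. For real $\lambda$,

$$|x-\lambda|=\big|\sqrt\varsigma e^{2i\theta}+(1+\varsigma-\lambda)e^{i\theta}+\sqrt\varsigma\big|,$$

so Jensen's formula gives $\int\log|x-\lambda|\,d\mu\ge\frac12\log\varsigma$. Therefore, for every $\lambda'$,

$$\int\log G\,d\mu\ge-\frac{\nu+d}2+\frac{d-1}2\log\varsigma.$$

On the event in Equation 22, the terms of order $d$ cancel and $\int\log p\,d\mu\ge-C\log d$. Equation 21 gives $\log p\le C\log d$ on the support of $\mu$. Hence $p\ge d^{-C'}$ on a subset of $\mathcal I$ of $\mu$-measure at least $1/2$. These arcsine densities are uniformly bounded in $L^{4/3}$, so that subset has Lebesgue measure at least a constant $\ell>0$. □

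## F Further connections to transport embeddings and learning theory

**Expressiveness of transport features.** Moosmüller & Cloninger (2023) and Khurana et al. (2023) give conditions for linear separability with one or several references. Letrouit & Mérigot (2026) prove that the transport embedding is bi-Hölder under moment bounds. Cahill et al. (2026) study the span of max filters, which are maximal correlations with templates, for certain finite groups. These results concern what an embedding preserves or can represent. Theorems 1–4 concern the number of features and the computation needed when the generating reference is unknown.

**Approximation and lower bounds.** Equation 10 and the choice of shifts come from alternating-direction iteration (Peaceman & Rachford, 1955; Wachspress, 1963). Equation 14 extends the classical formula for $2\times2$ geometric means (Bhatia, 2007) to pairs of involutions. Encoding a computation along a path goes back to Feynman (1986), and alternating matchings held by two parties appear in Buhrman et al. (2013). Liu et al. (2025) use a circuit encoding to study the complexity of evaluating geometric means of succinctly given matrices, whereas our problem is to learn one argument from samples. The matrices $W_x$ carry $2\log_2m$ bits, as in superdense coding (Bennett & Wiesner, 1992), which makes the exponent in Theorem 1 sharp. The deductions from an orthogonal family are standard (Blum et al., 1994; Kamath et al., 2020). The distinguishing argument follows Daniely & Vardi (2021), and Daniely & Malach (2020) used a mixture of easy and hard inputs to separate learned from fixed features.

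**Extrapolation.** Polynomial stability of analytic continuation within a fixed domain is classical (see Trefethen, 2020). Signed linear estimators with polynomially bounded weights are used by Moitra & Saks (2013) for population recovery. The step specific to BW geometry is Lemma 2, which reaches the rank-one boundary through a single eigenvalue with bounds independent of dimension.
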